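# A short proof that stationary disaggregation weights are optimal in concave control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Litvinchev's decomposition–aggregation method, each block of controls is written as a total times a vector of weights, and the value of the aggregated problem is maximized over the weights. This value need not be concave. Nevertheless, if the original problem is concave and the optimal totals are bounded away from zero, stationary weights give an optimal control. We prove this by one elementary estimate along a segment of admissible controls, without duality, a marginal value theorem or smoothness of the data. For smooth data we also treat the multiplier form of the stationarity condition. It implies optimality, and it is equivalent to stationarity when the Kuhn–Tucker theorem holds and the multipliers are unique.

*Keywords:* Constrained optimal control; Aggregation; Stationary points; Hidden convexity

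## 1. Introduction

A control problem with many controls can be reduced by fixing the proportions within groups of controls and optimizing only the group totals. Iterative aggregation [8] alternates between solving such a reduced problem and correcting the proportions. Decomposition methods of this kind were developed in [7, 3, 4].

The method of Litvinchev [4] applies first-order ascent to the optimal value $\theta(\alpha)$ of the reduced problem, regarded as a functional of the proportions $\alpha$. Its justification is the main theorem of that paper [4, Theorem 3.3]: for a concave problem with uniformly positive optimal totals, every stationary point of $\theta$ yields an optimal control. The proof there introduces the dual of the reduced problem and computes $\nabla\theta$ by a marginal value theorem. It then obtains a sign condition by contradiction and applies a separately proved Kuhn–Tucker criterion.

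Similar conclusions appear in the literature on hidden convexity. Zhang et al. [9, Theorem 4.2] treat a concave function composed with a smooth bijection having a Lipschitz inverse. In their basic example the inverse is the normalization used below. Fatkhullin, He and Hu [1, Proposition 1] give a shorter proof of such a result by a subdifferential chain rule. Zheng, Pai and Tang [10] allow auxiliary variables, using a $C^2$ diffeomorphism of a lifted epigraph, and Levin, Kileel and Boumal [2] study general smooth parametrizations. These stationarity results are finite-dimensional. Moreover, $\theta$ involves an inner constrained maximization, so it is not given in the composite form required in [1, 9].

From this literature we take the idea of following a segment in the variables in which the problem is concave. Our observation is that two one-sided facts can replace the change of variables. The value of a control is at most $\theta$ of its weights, and the displacement of the weights from the given point is at most a constant times that of the control. A better control would therefore make $\theta$ increase at a linear rate, which stationarity forbids. No derivative has to be computed.

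Section 2 states the problem and the assumptions. Section 3 proves that stationarity implies optimality. Section 4 proves the multiplier reformulation that accompanies the theorem in [4], also without the marginal value theorem. Section 5 shows that neither assumption of Section 2 can be dropped.

## 2. Problem formulation

We write $(\cdot,\cdot)$ for the Euclidean inner product and $\langle\cdot,\cdot\rangle$ for that of $L^2[0,T]$. For a vector $z$, let $|z|$ be the sum of the absolute values of its components. Put $\|z\|=(\int_0^T|z(t)|^2dt)^{1/2}$, which is equivalent to the usual $L^2$ norm. Relations between functions of $t$ hold almost everywhere.

The original problem is to find $u\in L^2_n[0,T]$ such that

$$
J(u)=Q(x(T))+\int_0^T f(x,u,t)\,dt\to\max, \tag{2.1}
$$

$$
\dot x=A(t)x+b(u,t),\qquad x(0)=x_0, \tag{2.2}
$$

$$
v(x(T))\le0,\qquad p(x,u,t)\le0,\qquad u(t)\ge0. \tag{2.3}
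$$

The data are measurable in $t$, and $A(\cdot)$ is integrable. Let $P$ be the set of admissible controls.

**Assumption 2.1.** The set $P$ is convex, and $J$ is finite and concave on $P$.

This is the concavity part of the standing hypothesis of [4, Section 2], which requires (2.1)–(2.3) to be a concave programming problem for which the saddle point and Kuhn–Tucker theorems hold.

Split $u$ into blocks $u^1,\dots,u^I$ with components $u^i_j$. The set of disaggregation weights is the convex set

$$
\mathcal A=\Big\{\alpha\in L^2_n[0,T]:\ \alpha^i_j\ge0,\ \ \sum_j\alpha^i_j=1,\ \ i=1,\dots,I\Big\}.
$$

For $U\in L^2_I[0,T]$, define $\alpha U$ by $(\alpha U)^i_j=\alpha^i_jU^i$. Substituting $u=\alpha U$ in (2.1)–(2.3) gives the aggregated problem, with value

$$
\theta(\alpha)=\sup\{J(\alpha U):\ \alpha U\in P\},\qquad \sup\emptyset=-\infty. \tag{2.4}
$$

Fix $\hat\alpha\in\mathcal A$ and an optimal solution $\hat U$ of its aggregated problem. The disaggregated control $\hat u=\hat\alpha\hat U$ lies in $P$, and $J(\hat u)=\theta(\hat\alpha)$.

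**Assumption 2.2.** There is $\varepsilon>0$ such that $\hat U^i(t)\ge\varepsilon$ for $i=1,\dots,I$.

Assumption 2.2 of [4] imposes this at every point of $\mathcal A$. We need it only at $\hat\alpha$.

## 3. The optimality criterion

We call $\hat\alpha$ *stationary* if

$$
\theta(\alpha)\le\theta(\hat\alpha)+o(\|\alpha-\hat\alpha\|)\qquad\text{as }\alpha\to\hat\alpha\text{ in }\mathcal A. \tag{3.1}
$$

In [4], stationarity is defined through the Fréchet gradient:

$$
\langle\nabla\theta(\hat\alpha),\alpha-\hat\alpha\rangle\le0\qquad\text{for all }\alpha\in\mathcal A. \tag{3.2}
$$

By the definition of that gradient, (3.2) implies (3.1).

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Then $\hat u$ is optimal for (2.1)–(2.3) if and only if (3.1) holds. If $\theta$ is Fréchet differentiable at $\hat\alpha$, this is also equivalent to (3.2).*

**Proof.** Every $u\in P$ can be written as $\alpha U$ with $\alpha\in\mathcal A$. Take $U^i=\sum_ju^i_j$, and set $\alpha^i=u^i/U^i$ where $U^i>0$ and $\alpha^i=\hat\alpha^i$ elsewhere. Then

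$$
\hat U^i(\alpha^i-\hat\alpha^i)=(u^i-\hat u^i)-\alpha^i(U^i-\hat U^i).
$$

Since $\hat U^i\ge\varepsilon$, $|\alpha^i|=1$ and $|U^i-\hat U^i|\le|u^i-\hat u^i|$, we obtain

$$
\|\alpha-\hat\alpha\|\le\frac2\varepsilon\,\|u-\hat u\|. \tag{3.3}
$$

Assume (3.1) and take any $w\in P$. For $0<\rho\le1$ the control $u_\rho=\hat u+\rho(w-\hat u)$ lies in $P$. By (3.3), its weights satisfy $\|\alpha_\rho-\hat\alpha\|=O(\rho)$. Concavity, (2.4) and (3.1) give, in this order,

$$
\rho\,[J(w)-J(\hat u)]\ \le\ J(u_\rho)-J(\hat u)\ \le\ \theta(\alpha_\rho)-\theta(\hat\alpha)\ \le\ o(\rho).
$$

Dividing by $\rho$ and letting $\rho\to0$ yields $J(w)\le J(\hat u)$.

Conversely, if $\hat u$ is optimal, then by (2.4) $\hat\alpha$ maximizes $\theta$ on the convex set $\mathcal A$. This gives (3.1), and also (3.2) when the gradient exists. $\square$

**Remark 3.2.** The proof uses neither the boundedness and smoothness conditions of [4, Assumption 3.2] nor the uniqueness of primal and dual solutions. Multipliers need not exist, and the aggregated problem need not be solvable for $\alpha\ne\hat\alpha$.

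## 4. The criterion in terms of multipliers

Theorem 3.3 of [4] also expresses stationarity as an equation $S(\hat\alpha)=0$ involving the multipliers of the aggregated problem. Stating it requires derivatives of the data, so in this section we adopt [4, Assumption 3.2(b)].

**Assumption 4.1.** The first derivatives of $f,Q,b,v,p$ with respect to $(x,u)$ exist. They are Lipschitz in $(x,u)$ and bounded on bounded sets, uniformly in $t$.

Let $\hat x$ be the state of $\hat u$. Subscripts $x$ and $u$ denote derivatives evaluated along $(\hat x,\hat u)$. A *multiplier triple* of the aggregated problem consists of an absolutely continuous $\lambda(t)$, a measurable $\eta(t)$ and a vector $\mu$ satisfying

$$
\begin{gathered}
-\dot\lambda=A^{\mathsf T}\lambda+f_x-p_x^{\mathsf T}\eta,\qquad \lambda(T)=Q_x-v_x^{\mathsf T}\mu,\\
\eta\ge0,\quad \mu\ge0,\quad (\eta,p(\hat x,\hat u,t))=0,\quad(\mu,v(\hat x(T)))=0,\\
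\Delta:=f_u+b_u^{\mathsf T}\lambda-p_u^{\mathsf T}\eta\in L^2_n[0,T],
\end{gathered} \tag{4.1}
$$

and

$$
\sum_j\hat\alpha^i_j\Delta^i_j=0,\qquad i=1,\dots,I. \tag{4.2}
$$

These are the Kuhn–Tucker conditions of the aggregated problem at $\hat U>0$. In [4] the triple is supplied by the dual aggregated problem and is assumed unique. The Kuhn–Tucker conditions of the original problem at $\hat u$ are (4.1) together with

$$
\Delta^i_j\le0,\qquad \hat u^i_j\Delta^i_j=0\qquad\text{for all }i,j. \tag{4.3}
$$

Given a multiplier triple, put

$$
S(\hat\alpha)=\sup_{\alpha\in\mathcal A}\langle\Delta,\alpha\hat U\rangle .
$$

Choosing $\alpha=\hat\alpha$ and using (4.2) shows that $S(\hat\alpha)\ge0$.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let a multiplier triple be given.*

*(a) If $S(\hat\alpha)=0$, then $\hat u$ is optimal and $\hat\alpha$ is stationary.*

*(b) Suppose, as in [4], that the triple is unique and that the Kuhn–Tucker conditions are necessary for optimality in the original problem. If $\hat\alpha$ is stationary, then $S(\hat\alpha)=0$.*

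**Proof.** (a) Fix $i,j$. Form $\alpha\in\mathcal A$ from $\hat\alpha$ by replacing its $i$th block with the $j$th unit vector on the measurable set $\{t:\Delta^i_j(t)>0\}$. By (4.2),

$$
0\ge\langle\Delta,\alpha\hat U\rangle=\int_0^T\hat U^i\max(\Delta^i_j,0)\,dt .
$$

Hence $\Delta\le0$, and with (4.2) this gives (4.3).

Sufficiency of the Kuhn–Tucker conditions is a standing hypothesis in [4], so in that setting optimality already follows. We verify it under our assumptions by the classical adjoint computation (compare [5] and [4, Section 4]).

Take $w\in P$, put $h=w-\hat u$, and let $\dot y=Ay+b_uh$, $y(0)=0$. By Assumption 4.1 and Gronwall's inequality, the state of $\hat u+\rho h\in P$ is $\hat x+\rho y+O(\rho^2)$, uniformly in $t$. Along this segment, $(\eta,p)$ and $(\mu,v)$ are nonpositive and vanish at $\rho=0$. Dividing by $\rho=1/k$ and letting $k\to\infty$ gives

$$
(\eta,p_xy+p_uh)\le0,\qquad(\mu,v_xy(T))\le0 .
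$$

Concavity of $J$, followed by these two inequalities, yields

$$
\begin{aligned}
J(w)-J(\hat u)&\le(Q_x,y(T))+\int_0^T[(f_x,y)+(f_u,h)]\,dt\\
&\le(\lambda(T),y(T))+\int_0^T[(f_x-p_x^{\mathsf T}\eta,y)+(f_u-p_u^{\mathsf T}\eta,h)]\,dt\\
&=\langle\Delta,h\rangle=\langle\Delta,w\rangle\le0 .
\end{aligned}
$$

The integrands are integrable by Assumption 4.1 and (4.1). The first equality follows by integrating

$$
\frac{d}{dt}(\lambda,y)=(\lambda,b_uh)-(f_x-p_x^{\mathsf T}\eta,y),
$$

and the second follows from (4.3). Thus $\hat u$ is optimal, and $\hat\alpha$ is stationary by Theorem 3.1.

(b) By Theorem 3.1, $\hat u$ is optimal, so some triple satisfies (4.1) and (4.3). Since $\hat U>0$, it also satisfies (4.2), and by uniqueness it is the given triple. Therefore $\Delta\le0$ and $S(\hat\alpha)=0$. $\square$

**Remark 4.3.** Under the hypotheses of [4], Theorems 3.1 and 4.2 show that stationarity, the equation $S(\hat\alpha)=0$ and optimality of $\hat u$ are equivalent. This contains [4, Theorem 3.3] with either form of its hypothesis. The formula $\nabla\theta(\hat\alpha)=(\hat U^i\Delta^i_j)$, which [4] obtains from the marginal value theorem, is neither used nor reproved here. If that formula is taken as the definition of the gradient, then (3.2) says exactly that $S(\hat\alpha)=0$, and Theorem 4.2(a) applies. Condition (3.1) is the usual Fréchet notion of stationarity in nonsmooth analysis; see [6, Chapter 8] for its finite-dimensional form.

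## 5. Examples

In both examples $T=1$, there is one block of two controls, and $P=\{u\ge0:\ u_1+u_2\le1\}$.

**5.1.** Assumption 2.2 cannot be dropped. For $J(u)=\int_0^1(u_1-u_2)\,dt$ we have

$$
0\le\theta(\alpha)=\int_0^1\max(2\alpha_1-1,0)\,dt\le\int_0^1\alpha_1^2\,dt .
$$

Thus $\hat\alpha=(0,1)$ is stationary. Here $\hat U=0$ and $J(\hat u)=0$, while the optimal value is $1$.

**5.2.** Assumption 2.1 cannot be dropped. Maximize $x(1)$ subject to $\dot x=u_1^2+u_2^2$, $x(0)=1$. The optimal total is $1$ for all weights. With $\hat\alpha=(\frac12,\frac12)$,

$$
\theta(\alpha)=\tfrac32+\tfrac12\|\alpha-\hat\alpha\|^2 .
$$

So $\hat\alpha$ is stationary with value $\frac32$, while the optimal value is $2$. In this example $-b$ is concave, as the sample condition (a) in [4, Section 2] literally requires. That sign therefore does not ensure a concave problem, which is why we work from the standing concavity hypothesis of [4] itself.
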